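# Blind spots of norm-based covariance testing with unequal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-adaptive covariance testing (RACT) compares two groups through the Ky-Fan norms of the difference of their sample covariance matrices, and is calibrated by permutation. One might hope to improve it by choosing or combining norms differently. We show that all such modifications fail on the same alternatives when the samples are Gaussian and their sizes $n_1<n_2$ have a ratio bounded away from one and infinity. Suppose that the dimension $p$ is much larger than $n=n_1+n_2$, the smaller group has identity covariance, and the larger group has $o(n)$ additional spikes of size $\theta\gg\sqrt{p/n}$. There is then a sharp threshold $\theta_*=2p\{1/(n_1-1)-1/(n_2-1)\}$. Below it, every permutation test that rejects for large values of unitarily invariant norms has power tending to zero. Above it, the operator norm alone has power tending to one. A test based on the two signed extreme eigenvalues detects the spikes on both sides of the threshold. We also show that, over well-conditioned covariance matrices, some norm-based test attains the benchmark Frobenius rate $\sqrt{p/n}$ if and only if $p=O(\sqrt n)$.

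## 1 Introduction

### 1.1 Covariance testing with unequal groups

Biomedical comparisons seldom involve groups of equal size. Veitch, He and Park (2023) introduced RACT to detect low-rank covariance differences in genomics and neuroimaging, and their imaging study has 130 observations from one scanner type and 195 from another.

Their power simulations use $n_1=n_2=25$ and $p=250$. Their consistency theorem permits unequal groups, but it assumes $p=o(\sqrt n)$ and a finite-rank difference whose nonzero eigenvalues stay away from zero. Neither covers unequal groups in high dimension. We ask how much power RACT, or any refinement built from matrix norms, can have in that setting.

### 1.2 Leveraging Ky Fan dominance

By Ky Fan's dominance theorem, a matrix that is smaller than another in every Ky-Fan norm is smaller in every unitarily invariant norm. Suppose the observed covariance difference is smaller in this sense than a typical permuted difference. Then no choice of norm, rank cutoff or combination rule gives a small $p$-value. We call such alternatives *blind spots*.

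They arise because an observation has more weight in the smaller group. If the larger group is more variable, permutation moves its observations into the heavily weighted positions. The resulting noise can exceed the signal that permutation removes.

### 1.3 Literature review

Permutation tests based on distances between covariance estimates appear in Pigoli et al. (2014), Zhu et al. (2017) and Zhou (2017). The last of these argues that bias corrections are unnecessary under permutation, since the observed and permuted statistics share their bias. Li and Chen (2012) use a bias-corrected Frobenius statistic, which detects differences of larger order than $\sqrt{p/n}$ between well-conditioned matrices. Cai and Ma (2013) show that this rate is minimax in the one-sample problem with $p/n$ bounded. Onatski et al. (2013) and Cai et al. (2015) give detection limits for spikes, and Kim et al. (2022) prove minimax optimality of several permutation tests based on U-statistics.

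Imbalance is an old source of difficulty. The classical likelihood ratio test for two covariance matrices can be biased when $n_1\ne n_2$ (Das Gupta, 1969). The closest precedents for our mechanism concern permutation tests of *means*, whose level is distorted when both the variances and the group sizes differ (Romano, 1990; Anderson and Walsh, 2013; Wei et al., 2016). For the Frobenius norm alone, the effect can be seen from a moment calculation. We know of no earlier result that orders all Ky-Fan norms at once, or that finds a detection threshold common to all of them.

### 1.4 Our contributions

For Gaussian data in unbalanced designs, we prove three results.

1. For low-rank differences added to a common covariance of effective rank much larger than $n$, we find the best worst-case detection threshold of norm-based tests, including its constant. RACT already attains it (Theorems 1 and 2).
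2. With identity background this threshold has order $p/n$, whereas a signed eigenvalue test attains the optimal order $\sqrt{p/n}$ (Theorem 2).
3. Blind spots exist whenever $p/\sqrt n\to\infty$. Consequently, norm-based tests can attain the Frobenius rate $\sqrt{p/n}$ over well-conditioned matrices exactly when $p=O(\sqrt n)$ (Theorem 3 and Corollary 1).

Section 2 defines the tests and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and setup

Except in Section 4.2, we observe independent samples of sizes $n_1$ and $n_2$ from $\mathcal N_p(0,\Sigma_1)$ and $\mathcal N_p(0,\Sigma_2)$. They form the rows of an $n\times p$ matrix $X$. We test $H_0:\Delta=0$, where $\Delta=\Sigma_1-\Sigma_2$. Put $m_s=n_s-1$, $m=m_1+m_2$ and $q_s=m_s/m$.

Let $\widehat\Sigma_s$ be the centered sample covariance with divisor $m_s$, and define
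$$M=\widehat\Sigma_1-\widehat\Sigma_2,\qquad T_k=\|M\|_{(k)},\qquad 1\le k\le p.$$
Here $\|\cdot\|_{(k)}$ is the sum of the $k$ largest singular values, padded with zeros if necessary. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $M^\pi$ and $T_k^\pi$ for the statistics recomputed after an independent, uniformly random permutation $\pi$ of the rows of $X$. The level $\alpha\in(0,1)$ is fixed.

### 2.2 Norm-based permutation tests

Draw permutations $\pi_1,\dots,\pi_B$ independently. A permutation test declares some number $N$ of them to be at least as extreme as the data, and rejects if $(1+N)/(B+1)\le\alpha$. We call the test **norm-based** if $\pi_i$ is so declared whenever
$$T_k^{\pi_i}\ge T_k\quad\text{for every }k.$$

This class contains the test based on any unitarily invariant norm of $M$. It also contains every nondecreasing combination of such norms. The combination may depend on the data, provided the same one is applied to the observed and permuted matrices. In particular, it contains RACT, which takes the maximum of $T_1,\dots,T_K$ after standardizing each by its permutation mean and standard deviation. The minimum $p$-value version of RACT also belongs to the class (Appendix A.1).

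### 2.3 A signed eigenvalue test

Compute one permutation $p$-value for $\lambda_{\max}(M)$ and another for $\lambda_{\max}(-M)$. The **signed test** rejects if either is at most $\alpha/2$. It calibrates the two ends of the spectrum separately and is not norm-based.

## 3 Theoretical analysis

### 3.1 Size and a general bound on power

Define
$$\omega=\mathbb P(T_k>T_k^\pi\text{ for some }k).$$
A sequence of alternatives is a **blind spot** if $\omega\to0$.

**Proposition 1.** *The signed test has level $\alpha$. For every $B$, every norm-based test rejects with probability at most $\omega/(1-\alpha)$.*

**Condition 1.** For a constant $C_0$, we have $2\le n_1\le n_2\le C_0n_1$. The design is *unbalanced* if also $n_2\ge(1+1/C_0)n_1$.

Constants $c,C>0$ may depend on $C_0$ and on parameters declared fixed. Limits are taken as $n\to\infty$ unless stated otherwise.

### 3.2 Low-rank alternatives

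**Condition 2.** $\Sigma_s=\Sigma+F_s$ for $s=1,2$, where $\Sigma\neq0$, $F_1$ and $F_2$ are positive semidefinite, and $F=F_1+F_2$ has rank $r\ge1$.

Write
$$\tau=\operatorname{tr}\Sigma,\qquad a=\frac{\tau}{m_1},\qquad b=\frac{\tau}{m_2},\qquad \theta_*=2(a-b),\qquad \eta=\sqrt{\frac{\tau\|\Sigma\|}{n}}.$$
For $\Sigma=I$ in an unbalanced design, $\eta=\sqrt{p/n}$ and $\theta_*\asymp p/n$.

**Theorem 1.** *Assume Conditions 1 and 2, with an unbalanced design and $F_1=0$. For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if*
$$r\le cn,\qquad \operatorname{tr}F/r\ge C\eta,\qquad \|F\|\le(1-\varepsilon)\theta_*,$$
*then*
$$\omega\le Ce^{-cn}+C\exp\{-c(\operatorname{tr}F/\eta)^2\}.$$

For example, take $\Sigma=I$ and $p/n\to\infty$. A single spike in the larger group with $\sqrt{p/n}\ll\theta\le(1-\varepsilon)\theta_*$ is a blind spot. Adding up to $cn$ spikes of that size does not help. With $r\to\infty$, the theorem also gives blind spots when $p/n$ is a large constant.

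The next theorem shows that the constant in $\theta_*$ is sharp, and that the loss is avoidable outside the norm-based class.

**Theorem 2.** *Assume Conditions 1 and 2, with $F_1F_2=0$, $r=o(n)$ and $\tau/(n\|\Sigma\|)\to\infty$. Fix $\varepsilon>0$ and $B\ge2/\alpha$.*

*(i) If $\|\Delta\|/\eta\to\infty$ and $\|\Delta\|\ge(1+\varepsilon)\theta_*$, then the test based on $T_1$ has power tending to one. So do both versions of RACT, for any $K\ge1$.*

*(ii) If $\|\Delta\|/\eta\to\infty$, then the signed test has power tending to one.*

*(iii) If $\Sigma=I$ and $0<\theta=o(\eta)$, then every level-$\alpha$ test has power at most $\alpha+o(1)$ against $\Sigma_1=I$, $\Sigma_2=I+\theta vv^\top$ for some unit vector $v$.*

Part (iii) is a standard second-moment bound, included to show that the order in (ii) is optimal. In a balanced design $\theta_*=0$, so (i) shows that RACT has this optimal order as well. Enlarging one group can therefore take its power from nearly one to nearly zero.

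Theorem 1 and parts (i) and (ii) follow from a deterministic approximation. Regard $F_1$, $F_2$ and $\Delta$ as $r\times r$ matrices on the range of $F$. For symmetric $E$, let
$$\Lambda(E)=\begin{pmatrix}(a-b)I_r+E&R\\R&0\end{pmatrix}\oplus aI_{m_1-r}\oplus(-b)I_{m_2-r},\qquad R=(abI_r+bF_1+aF_2)^{1/2}.$$

**Proposition 2.** *Assume Conditions 1 and 2. There is a constant $C_1$, depending only on $C_0$, with the following property. For each $\delta\in(0,1/C_1)$ there are $c,C>0$ such that, if $r\le cn$ and $n\|\Sigma\|\le\delta^2\tau$, then (a) and (b) hold.*

*(a) Suppose $\|F\|\le2a$, and let $x>0$. With probability at least $1-Ce^{-cn}-Ce^{-cx^2}$, for all $k$,*
$$\Big|T_k-T_k^\pi-\big\{\|\Lambda(\Delta)\|_{(k)}-\|\Lambda(0)\|_{(k)}\big\}\Big|\le C_1e_k+\eta\min(x,C_1k),$$
*where $e_k=\delta\|F\|_{(k)}+\min(k,r)\eta$.*

*(b) With probability at least $1-Ce^{-cn}$, the largest and smallest eigenvalues of $M$ are within $C_1(\sqrt\delta\|F\|+\eta)$ of those of $\Lambda(\Delta)$. The same holds for $M^\pi$ and $\Lambda(0)$.*

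In effect, the test compares $(a-b)I+\Delta$ with $(a-b)I$. A spike $\theta$ in the larger group first cancels this offset, and becomes visible only when $|a-b-\theta|>a-b$. This gives $\theta>2(a-b)$.

### 3.3 Spherical alternatives

Blind spots also occur when $p$ is much smaller than $n$. Here we take $\Sigma=I$, so that $a=p/m_1$ and $b=p/m_2$.

**Theorem 3.** *Assume Condition 1 with an unbalanced design. Let $\Sigma_1=I$ and $\Sigma_2=(1+\theta)I$.*

*(i) Suppose $p/\sqrt n\to\infty$, $p/n\to0$ and $\theta=t\theta_*$ with $t$ fixed. If $0<t<1$, the alternatives form a blind spot. If $t>1$, the test based on $\|M\|_F$ with fixed $B\ge1/\alpha$ has power tending to one.*

*(ii) Suppose $n_1/n$ converges and $p/n$ has a limit in $(0,\infty]$. The alternatives form a blind spot for every fixed $\theta$ with*
$$1<1+\theta\le\lim\min\left\{\sqrt{\frac ab},\ \frac{2+a}{2+b}\right\}.$$

The interval in (ii) is always nonempty. In (i), the threshold is the same $\theta_*$ as in Theorem 1, although both the regime and the proof are different.

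Say that a sequence of tests *attains the Frobenius rate* if its power tends to one whenever $\Sigma_1$ and $\Sigma_2$ have eigenvalues in $[1/2,2]$ and $\|\Delta\|_F/\sqrt{p/n}\to\infty$.

**Corollary 1.** *Assume Condition 1 with an unbalanced design. A sequence of level-$\alpha$ norm-based tests attaining the Frobenius rate exists if and only if $p=O(\sqrt n)$.*

## 4 Examples

### 4.1 A single strong spike

Take $p=20000$, $\Sigma_1=I$, and one spike of size $\theta=87.5$ in group 2. The noise scale $\eta$ is at most 10 in the two designs below. The table lists the singular values of the $2\times2$ block of $\Lambda$. These are the approximations of Proposition 2, not simulation results.

| $(n_1,n_2)$ | $\theta_*$ | Observed | Permuted |
|---|---|---|---|
| $(101,101)$ | 0 | 287.5, 200 | 239.8, 239.8 |
| $(101,201)$ | 200 | 200, 187.5 | 250, 150 |

In the balanced design, the observed pair has the larger maximum and the larger sum. After 100 observations are added to group 2, both comparisons are reversed.

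### 4.2 One extra observation

With fixed sample sizes, the smallest possible imbalance suffices and normality is not needed. We assume only the geometric representation of Hall et al. (2005).

**Proposition 3.** *Fix $2\le n_1<n_2$ and let $p\to\infty$. Suppose $XX^\top/p\to\operatorname{diag}(\tau_1I_{n_1},\tau_2I_{n_2})$ in probability, where $0<\tau_1<\tau_2$. Then $\omega\to0$.*

For instance, take Gaussian samples of sizes 24 and 25 with covariances $I$ and $1000I$. The power of every norm-based test tends to zero as $p\to\infty$.

## 5 Discussion

Changing $K$, discarding small values of $k$, or adding Schatten norms leaves RACT in the norm-based class. In the setting of Theorem 2, none of these changes improves its worst-case threshold in unbalanced designs. Calibrating the two signs separately does improve it, and so does subsampling to equal group sizes. The signed test can also be combined with RACT by a Bonferroni correction.

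Our results have several limits. Two-sided tests and bias-corrected U-statistics lie outside the norm-based class. Theorem 2 excludes strong factors shared by the two groups. When $p/n$ has a finite positive limit, we exhibit blind spots but do not locate their boundary. Finally, we permute the original observations. Centering or adjusting for covariates within groups *before* permuting destroys exchangeability and requires a separate analysis.

## References

Anderson, M. J. and Walsh, D. C. I. (2013). PERMANOVA, ANOSIM, and the Mantel test in the face of heterogeneous dispersions. *Ecol. Monogr.* 83.

Belinschi, S. T. and Nica, A. (2008). On a remarkable semigroup of homomorphisms with respect to free multiplicative convolution. *Indiana Univ. Math. J.* 57.

Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

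Bhatia, R. (1997). *Matrix Analysis*. Springer.

Biane, P. (1998). Processes with free increments. *Math. Z.* 227.

Bloemendal, A., Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19. arXiv:1308.5729.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161.

Das Gupta, S. (1969). Properties of power functions of some tests concerning dispersion matrices of multivariate normal distributions. *Ann. Math. Statist.* 40.

Fan, Z. and Johnstone, I. M. (2022). Tracy–Widom at each edge of real covariance and MANOVA estimators. *Ann. Appl. Probab.* 32. Numbering follows the preprint arXiv:1707.02352.

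Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Pastur, L. A. (1972). On the spectrum of random matrices. *Theoret. Math. Phys.* 10.

Pigoli, D., Aston, J. A. D., Dryden, I. L. and Secchi, P. (2014). Distances and inference for covariance operators. *Biometrika* 101.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *J. Amer. Statist. Assoc.* 85.

Veitch, D., He, Y. and Park, J. Y. (2023). Rank-adaptive covariance testing with applications to genomics and neuroimaging. arXiv:2309.10284.

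Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wei, S., Lee, C., Wichers, L. and Marron, J. S. (2016). Direction-projection-permutation for high-dimensional hypothesis tests. *J. Comput. Graph. Statist.* 25.

Zhou, Y.-H. (2017). Set-based differential covariance testing for high-throughput data. arXiv:1712.03817.

Zhu, L., Lei, J., Devlin, B. and Roeder, K. (2017). Testing high-dimensional covariance matrices, with application to detecting schizophrenia risk genes. *Ann. Appl. Stat.* 11.

## Appendix A. Proofs

We use standard matrix inequalities (Bhatia, 1997) and standard Gaussian concentration and chaining bounds (Vershynin, 2018).

For a given labeling, let $Q_s$ be an $m_s\times n$ matrix whose rows are an orthonormal basis for the vectors supported on group $s$ and summing to zero. Stack $Q_1$ and $Q_2$ to form $Q$, and put $D=\operatorname{diag}(I_{m_1}/m_1,-I_{m_2}/m_2)$. The covariance difference for that labeling is $X^\top Q^\top DQX$.

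### A.1 Proof of Proposition 1

Under $H_0$ the rows of $X$ are exchangeable, so both $p$-values of the signed test are valid. A union bound gives its level.

For a norm-based test, $\mathrm E(B-N)\le B\omega$. Rejection requires $B-N\ge(1-\alpha)(B+1)$, so Markov's inequality gives the bound. ∎

To see that minimum $p$-value RACT is norm-based, suppose $T_k^{\pi_i}\ge T_k$, and let $L$ of the permuted values be at least $T_k$. The $k$th marginal $p$-value assigned to $\pi_i$ is at most $L/B$. This is at most the observed marginal $p$-value $(1+L)/(B+1)$.

### A.2 Two lemmas

**Lemma 1.** *Let $U$ have at most $n$ independent $\mathcal N_p(0,\Sigma')$ rows, with $\operatorname{tr}\Sigma'\le\tau$ and $\|\Sigma'\|\le\|\Sigma\|$. Let $J$ be deterministic and symmetric with $\|J\|\le C/n$. Put $\ell=\sqrt{\|\Sigma\|(\tau+n\|\Sigma\|)}/n$. For all $K\geq1$ and $x>0$,*
$$\mathbb P\Big(\max_{k\le K}\big|\|U^\top JU\|_{(k)}-\mathrm E\|U^\top JU\|_{(k)}\big|>x\ell\sqrt K\Big)\le Ce^{-cx^2}+Ce^{-cn}.$$

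*Proof.* Let $L=\sqrt\tau+\sqrt{n\|\Sigma\|}$. Then $\mathrm E\|U\|\le L$, and
$$\mathbb P\{\|U\|>(1+y)L\}\le\exp\{-y^2L^2/(2\|\Sigma\|)\}.$$
Replace $U$ by its Frobenius projection onto the convex set $\{\|U\|\le2L\}$. This changes $U$ with probability at most $e^{-n/2}$. Since $U^\top JU$ has rank at most $n$, it changes each expectation by at most $CL^2\exp\{-L^2/(4\|\Sigma\|)\}\le C\ell$.

After this replacement, Mirsky's inequality shows that the vector of singular values is a $C\ell$-Lipschitz function of the underlying standard Gaussians. The difference of the $k$th and $l$th Ky-Fan norms is therefore $C\ell\sqrt{|k-l|}$-Lipschitz. Dudley's inequality for the metric $\sqrt{|k-l|}$ on $\{0,\dots,K\}$ bounds the expected maximum by $C\ell\sqrt K$. The maximum is itself $C\ell\sqrt K$-Lipschitz, and Gaussian concentration completes the proof. ∎

For positive semidefinite $G$, put $\mathcal M(G)=G^{1/2}DG^{1/2}$ and $f_k(G)=\|\mathcal M(G)\|_{(k)}$.

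**Lemma 2.** *Suppose $\|G_0-\tau I\|\le\epsilon\tau$ with $\epsilon\le1/2$. Let $H\succeq0$ have rank at most $r\le m_1/2$, and put $w=\epsilon(\tau+\|H\|)/m_1$. The ordered eigenvalues of $\mathcal M(G_0+H)$ and $\mathcal M(\tau I+H)$ differ by at most $w$, and so do their ordered singular values. Moreover,*
$$|f_k(G_0+H)-f_k(G_0)-f_k(\tau I+H)+f_k(\tau I)|\le16\min(k,r)w.$$

*Proof.* We have $\mathcal M(G_0+H)=S\mathcal M(\tau I+H)S^\top$ with $S=(G_0+H)^{1/2}(\tau I+H)^{-1/2}$. The spectrum of $S^\top S$ lies in $[1-\epsilon,1+\epsilon]$. Ostrowski's theorem on congruences gives the first assertion.

Let $s_j,t_j,s_j^0,t_j^0$ be the singular values of $\mathcal M$ at $G_0+H$, $G_0$, $\tau I+H$ and $\tau I$. Put $d_j=s_j-t_j-s_j^0+t_j^0$, so that $|d_j|\le2w$.

Write $H=YY^\top$, where $Y$ has $r$ columns. The matrix $[G_0^{1/2},Y]^\top D[G_0^{1/2},Y]$ has the same nonzero eigenvalues as $\mathcal M(G_0+H)$. Deleting $r$ rows and $r$ columns leaves $\mathcal M(G_0)$. Thus $t_j\le s_j\le t_{j-2r}$ for $j>2r$, and the same holds with superscript $0$.

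The sequence $t_j^0$ is constant on each of the ranges $(0,m_1]$ and $(m_1,m]$. Except at the first $2r$ indices of each range, we therefore have $s_j^0=t_j^0$ and $0\le d_j\le t_{j-2r}-t_j$. These bounds telescope to at most $4rw$ on each range. The $4r$ remaining indices contribute at most $8rw$. Hence $\sum_j|d_j|\le16rw$, while $\sum_{j\le k}|d_j|\le2kw$. ∎

### A.3 Proof of Proposition 2

Constants in the norm bounds below do not depend on $\delta$. Those in the probabilities may. The assumptions give $\|\Sigma\|\le\delta\eta$ and $\eta\le\delta\tau/n$.

**Step 1: decomposition.** Let the columns of $V$ be an orthonormal basis of the range of $F$, and let $\Pi=I-VV^\top$. Write
$$X=\Xi+Z\Gamma V^\top.$$
Here $\Xi$ has independent $\mathcal N(0,\Sigma)$ rows, and $Z=\operatorname{diag}(Z_1,Z_2)$ has independent standard Gaussian blocks of sizes $n_s\times r$. The $2r\times r$ matrix $\Gamma$ stacks $F_1^{1/2}$ and $F_2^{1/2}$, so $\Gamma^\top\Gamma=F$.

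For either the observed or the permuted labeling, the covariance difference has the same nonzero eigenvalues as $\mathcal M(G_0+H)$, where
$$G_0=Q\Xi\Pi\Xi^\top Q^\top,\qquad H=(QZ\Gamma+Q\Xi V)(QZ\Gamma+Q\Xi V)^\top.$$

Let $\Omega_s=m_s\operatorname{diag}(w_{s1}I_r,w_{s2}I_r)$. We take $w_{st}=1\{s=t\}$ for the observed labeling and $w_{st}=q_t$ for the permuted one. With probability at least $1-Ce^{-cn}$,
$$\|G_0-\tau I\|\le Cn\eta,\qquad\|\Xi V\|\le C\sqrt{n\|\Sigma\|},\qquad\|Z^\top Q_s^\top Q_sZ-\Omega_s\|\le\delta^2n.\tag{1}$$
The first two bounds follow from chi-square tail bounds and a net argument, together with $|\tau-\operatorname{tr}\Pi\Sigma\Pi|\le r\|\Sigma\|$. For the third, Hoeffding's inequality controls the composition of each permuted group. Conditional on that composition, we apply Wishart concentration in dimension $r\le cn$. The centering term has norm stochastically dominated by a $\chi^2_{2r}$ variable. We work on the event (1).

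**Step 2: replacing $H$.** Take polar decompositions $Q_sZ=O_s(Z^\top Q_s^\top Q_sZ)^{1/2}$, and stack the matrices $O_s\Omega_s^{1/2}$ to form $Z^0$. For positive semidefinite $A$ and $A'$,
$$\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}.\tag{2}$$
Thus $\|QZ-Z^0\|\le C\delta\sqrt n$. Put $H^0=Z^0\Gamma\Gamma^\top Z^{0\top}$. Expanding $H$ gives
$$\|H-H^0\|_{(k)}\le Cn\sum_{j\le\min(k,r)}\Big\{\delta\lambda_j(F)+\sqrt{\|\Sigma\|\lambda_j(F)}+\|\Sigma\|\Big\}\le Cne_k.$$

If $A,A'\succeq\tau I$, the identity
$$A^{1/2}-A'^{1/2}=\int_0^\infty e^{-uA^{1/2}}(A-A')e^{-uA'^{1/2}}\,du$$
gives $\|A^{1/2}-A'^{1/2}\|_{(k)}\le\|A-A'\|_{(k)}/(2\sqrt\tau)$. When $\|F\|\le2a$, both $H$ and $H^0$ have norm at most $C\tau$. Therefore
$$\|\mathcal M(\tau I+H)-\mathcal M(\tau I+H^0)\|_{(k)}\le Ce_k.\tag{3}$$
When $\|F\|>2a$, we have $e_1\le C\delta\|F\|$. In that case (2) bounds the left side of (3), for $k=1$, by $C\sqrt\delta\|F\|$.

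**Step 3: the spectrum.** We use the usual determinant reduction for low-rank perturbations (see, e.g., Benaych-Georges and Nadakuditi, 2011). Put $A_s=w_{s1}F_1+w_{s2}F_2$. The two blocks of $Z^0\Gamma$ have Gram matrices $m_sA_s$. Hence the characteristic polynomial of $\mathcal M(\tau I+H^0)$ is
$$(\lambda-a)^{m_1}(\lambda+b)^{m_2}\det\Big(I-\frac{A_1}{\lambda-a}+\frac{A_2}{\lambda+b}\Big).$$
This equals
$$(\lambda-a)^{m_1-r}(\lambda+b)^{m_2-r}\det\big[\lambda^2I-\lambda\{(a-b)I+A_1-A_2\}-abI-bA_1-aA_2\big].$$
Since $(q_1,q_2)=(b,a)/(a+b)$, both labelings have $bA_1+aA_2=bF_1+aF_2$. Also, $A_1-A_2$ is $\Delta$ for the observed labeling and $0$ for the permuted one. The two polynomials are thus those of $\Lambda(\Delta)$ and $\Lambda(0)$.

**Step 4: conclusion.** Apply Lemma 2 with $\epsilon=Cn\eta/\tau\le C\delta$. Then $w\le Ce_1$, which with Steps 2 and 3 proves (b).

If $\|F\|\le2a$, then $w\le C\eta$. For each labeling, the $k$th Ky-Fan norm is then within $Ce_k$ of
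$$\|\Lambda\|_{(k)}+f_k(G_0)-f_k(\tau I).$$
The two values of $f_k(G_0)$ differ by at most $Ck\eta$, by Lemma 2. Given the labeling, $Q\Xi\Pi$ has independent $\mathcal N(0,\Pi\Sigma\Pi)$ rows, so the two values also have the same distribution. Apply Lemma 1 with $K=m$, noting that $\ell\sqrt m\le C\eta$. With the stated probability, the two values differ by at most $x\eta$ for all $k$. This proves (a). ∎

### A.4 Proof of Theorem 1

Let $\theta_1\ge\dots\ge\theta_r$ be the nonzero eigenvalues of $F$. Both $\Lambda(\Delta)$ and $\Lambda(0)$ split into $r$ blocks of size two, plus identical copies of $a$ and $-b$.

In the observed block for $\theta_j$, the singular values are $a$ and $b+\theta_j$. Their sum is $a+b+\theta_j$, and their difference is $|a-b-\theta_j|\le a-b$. In the permuted block, the sum is $\{(a+b)^2+4a\theta_j\}^{1/2}$ and the difference is $a-b$. Both sums are at most $3a$, and
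$$(a+b)^2+4a\theta_j-(a+b+\theta_j)^2=\theta_j(\theta_*-\theta_j).$$
Put $g=\varepsilon\theta_*/(12a)$, which is bounded below because the design is unbalanced. Permutation increases the sum of the two singular values by at least $2g\theta_j$, and the larger one by at least $g\theta_j$.

The larger singular value of each observed block is at least $a$, and all the other singular values are at most $a$. So the top $k$ singular values of $\Lambda(\Delta)$ can be selected by first taking the larger member of each block, in order. The corresponding selection in $\Lambda(0)$ shows that
$$\|\Lambda(0)\|_{(k)}-\|\Lambda(\Delta)\|_{(k)}\ge g\|F\|_{(k)}\quad\text{for all }k.\tag{4}$$

Apply Proposition 2(a) with a fixed $\delta\le g/(4C_1)$ and with $x=g\operatorname{tr}F/(4\eta)$. For large $C$, the assumption $C\eta\le\|F\|\le2a$ implies $n\|\Sigma\|\le\delta^2\tau$. We also have
$$\|F\|_{(k)}\ge\min(k,r)\operatorname{tr}F/r\ge C\min(k,r)\eta.$$
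Bound $\min(x,C_1k)$ by $C_1k$ when $k<r$, and by $x$ otherwise. For large $C$, the total error is at most $3g\|F\|_{(k)}/4$. By (4), $T_k^\pi>T_k$ for every $k$ with the required probability. ∎

### A.5 Proof of Theorem 2

Put $\theta=\|\Delta\|=\max(\|F_1\|,\|F_2\|)$. Since $F_1F_2=0$, the matrices $\Lambda$ again split into blocks of size two. Proposition 2(b), with $\delta$ arbitrarily small, shows that up to errors $o_P(\theta)$,
$$\lambda_{\max}(M)=a+\|F_1\|,\qquad\lambda_{\max}(-M)=b+\|F_2\|,$$
$$\lambda_{\max}(M^\pi)=a+u,\qquad\lambda_{\max}(-M^\pi)=b+u.$$
Here $u\ge0$ solves $u(u+a+b)=\max(b\|F_1\|,a\|F_2\|)$, so $u\le q_2\theta$. One of the signed statistics therefore exceeds all $B$ of its permuted values by at least $q_1\theta-o_P(\theta)$. This proves (ii).

For (i), note that $T_1^\pi=a+u+o_P(\theta)$. If $\|F_1\|=\theta$, the same gap applies. Otherwise $\|F_2\|=\theta$, and the equation for $u$ gives
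$$(b+\theta-a-u)(2b+\theta+u)=(b+\theta)(\theta-\theta_*).$$
Thus $b+\theta-(a+u)\ge(\theta-\theta_*)/2\ge c\theta$. In both cases $T_1$ exceeds every permuted value by $c\theta-o_P(\theta)$.

The permuted values of $T_1$ have standard deviation $o_P(\theta)$, so the standardized RACT statistic diverges. Each permuted standardized value is at most $\sqrt B$, so RACT rejects with probability tending to one. In the minimum $p$-value version, the observed statistic is $1/(B+1)$ with probability tending to one, while each permuted statistic is at least $1/B$. This proves (i).

For (iii), draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$. The second sample is a standard Gaussian matrix plus $\sqrt\theta\,zv^\top$, where $z\sim\mathcal N(0,I_{n_2})$. Conditioning on $\|z\|^2\le2n_2$ changes its law by $o(1)$ in total variation. Let $(z',v')$ be an independent copy of $(z,v)$. The second moment of the resulting likelihood ratio is
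$$\mathrm Ee^{\theta\langle z,z'\rangle\langle v,v'\rangle}\le\mathrm Ee^{\theta^2\langle z,z'\rangle^2/(2p)}\le\{1+o(1)\}(1-2n_2\theta^2/p)^{-1/2}\to1.$$
The mixture is therefore within $o(1)$ of the null in total variation. ∎

### A.6 The blind spots in Theorem 3

Rescaling the data does not change $\omega$. We may thus take $\Sigma_s=\sigma_sI$ with any bounded $\sigma_s$ satisfying $\sigma_2/\sigma_1=1+\theta$. Put $S_s=\widehat\Sigma_s/\sigma_s$, $\bar\sigma=q_1\sigma_1+q_2\sigma_2$ and $T_k^0=\|S_1-S_2\|_{(k)}$.

Given $\pi$, rotational invariance shows that $M^\pi$ has the law of
$$\sum_{i\le m_1}\beta_{1i}z_{1i}z_{1i}^\top-\sum_{i\le m_2}\beta_{2i}z_{2i}z_{2i}^\top,$$
with independent standard Gaussian vectors $z_{si}$ and weights $0\le\beta_{si}\le C/n$. The sum $\sum_i\beta_{si}$ is the average variance in permuted group $s$, which is $\bar\sigma+O_P(\theta/\sqrt n)$. The expected norm is convex in the weights and symmetric within each group. Averaging the weights within groups gives, uniformly in $k$,
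$$\mathrm E(T_k^\pi\mid\pi)\ge\bar\sigma\,\mathrm ET_k^0-k\,O_P\{\theta(1+p/n)/\sqrt n\}.\tag{5}$$
Lemma 1 applies to $T_k^0$ and, conditionally on $\pi$, to $T_k^\pi$. It remains to compare $T_k$ with $\bar\sigma T_k^0$.

#### A.6.1 Part (i), with $0<t<1$

Normalize so that $\bar\sigma=1$. Put $v=\sqrt{a+b}$ and $\xi=(a-b)/v$. Then $\xi\asymp\sqrt{p/n}$, so $\xi\to0$ and $p\xi^2\to\infty$. With $u=(\sigma_2-\sigma_1)/(a-b)\to2t$, we have
$$M/v=N_0-u\xi(q_2S_1+q_1S_2),\qquad N_0=(S_1-S_2)/v.$$
Matrix remainders below are in operator norm, and all remainders are uniform in the indices.

**Step 1: coupling with the Gaussian orthogonal ensemble (GOE).** Let $\varrho(x)=\sqrt{4-x^2}/(2\pi)$, and define $\gamma_j$ by $\int_{\gamma_j}^2\varrho=(j-1/2)/p$. We will use
$$\int_x^2y\varrho(y)\,dy=(4-x^2)\varrho(x)/3.\tag{6}$$

Put $e=\sqrt a$. Under the substitution $\lambda=1+e^2+ex$, the Marchenko–Pastur density becomes $\varrho(x)/(1+ex+e^2)$. Differentiate the equation defining a quantile $x_e$, using the nearer tail and (6). This gives $\partial x_e/\partial e=-(4-x_e^2)/3+O(e)$ uniformly. The Marchenko–Pastur quantiles are therefore
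$$1+\sqrt a\,\gamma_j+a(\gamma_j^2-1)/3+O(a^{3/2}).$$

We use eigenvalue rigidity in the following form (Bloemendal et al., 2014, Theorem 2.10 and equation (2.33)). If $\log p\asymp\log n$ and $p/n\to0$, then with probability tending to one all eigenvalues of $S_1$ are within $\sqrt a\,p^{-0.6}$ of these quantiles. Likewise, the eigenvalues of a GOE matrix with off-diagonal variance $1/p$ are within $p^{-0.6}$ of the $\gamma_j$. Here $p^{-0.6}=o(\xi)$.

The eigenvectors of $S_s$ are Haar distributed and independent of its eigenvalues. Attaching independent GOE eigenvalues to them produces independent GOE matrices $W_1$ and $W_2$ with
$$S_1=I+\sqrt aW_1+\tfrac a3(W_1^2-I)+o_P(\xi^2),\qquad S_2=I+\sqrt bW_2+\tfrac b3(W_2^2-I)+o_P(\xi^2).$$
The matrices $W=\sqrt{q_2}W_1-\sqrt{q_1}W_2$ and $W'=\sqrt{q_1}W_1+\sqrt{q_2}W_2$ are also independent GOE matrices. With $\xi'=\sqrt{ab}/v=O(\xi)$, substitution gives
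$$N_0=W+\tfrac\xi3(W^2-I)+\tfrac{\xi'}3(WW'+W'W)+o_P(\xi),$$
$$q_2S_1+q_1S_2=I+\xi W+\xi'W'+o_P(\xi).$$

**Step 2: eigenvalue expansions.** Consider the line segments from $W$ to $N_0$ and from $N_0$ to $M/v$. Along them, any unit eigenvector $\zeta$ for the $j$th eigenvalue satisfies $\|(W-\gamma_jI)\zeta\|=O_P(\xi)$.

Fix $\epsilon>0$. Each such $\zeta$ is within $o_P(1)$ of the spectral subspace of $W$ for one of $O(1/\epsilon)$ intervals $[i\epsilon,(i+3)\epsilon]$. With probability tending to one, these subspaces have dimension at most $C\epsilon p$. By independence, the compression of $W'$ to each of them then has norm at most $C\sqrt\epsilon$, again with probability tending to one. Since $\epsilon$ is arbitrary, $\zeta^\top W'\zeta=o_P(1)$ uniformly, and so also $\zeta^\top WW'\zeta=o_P(1)$.

Along a segment with direction $E$, the derivative of the $j$th eigenvalue is almost everywhere of the form $\zeta^\top E\zeta$. Writing $\lambda_j=\lambda_j(N_0)$ and integrating, we obtain
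$$\lambda_j=\gamma_j+\tfrac\xi3(\gamma_j^2-1)+o_P(\xi),\qquad\lambda_j(M/v)=(1-u\xi^2)(\lambda_j-u\xi)+o_P(\xi^2).\tag{7}$$

**Step 3: comparing the norms.** For a symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, the Ky-Fan($k$) norm is $\sum_{j\le k}\max(\lambda_j,-\lambda_{p-k+j})$. Put $z_j=(\lambda_j+\lambda_{p-k+j})/2$. By (7),
$$\frac{T_k^0-T_k}{v}=u\xi^2\|N_0\|_{(k)}+\sum_{j\le k}\chi(z_j-u\xi/2)+o_P(k\xi^2),\tag{8}$$
where $\chi(w)$ is $2w$ truncated to $[-u\xi,u\xi]$. Moreover, $z_j-u\xi/2=z_j^0+\xi\{y_j+o_P(1)\}$, where
$$z_j^0=\frac{\gamma_j-\gamma_{k+1-j}}2,\qquad y_j=\frac{\gamma_j^2+\gamma_{k+1-j}^2}6-\frac13-t.$$
The function $\chi$ is odd and nondecreasing, and $\sum_j\chi(z_j^0)=0$ by symmetry.

First let $k\le\kappa p$ for a small constant $\kappa$. Put $\epsilon=\min(t,1-t)/3$. We choose $\kappa$ so that every $y_j$ is at least $2\epsilon$. With probability tending to one, each summand in (8) is at least $\chi(z_j^0)$, and exceeds it by at least $2\epsilon\xi$ when $|z_j^0|\le\epsilon\xi$. The square-root decay of $\varrho$ gives
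$$|z_j^0|\le Cp^{-2/3}k^{-1/3}|2j-k-1|.$$
Since $\xi p^{2/3}\to\infty$, at least $c\min(k,\xi p^{2/3}k^{1/3})$ indices have $|z_j^0|\le\epsilon\xi$. The first term in (8) absorbs the remainder. Hence, with probability tending to one,
$$(T_k^0-T_k)/v\ge cg_k,\qquad g_k=\min(k\xi,\ \xi^2p^{2/3}k^{1/3}).\tag{9}$$

Now let $k>\kappa p$, and define $x\ge0$ by $2\int_x^2\varrho=k/p$. Then $\varrho(x)\ge c$. A summand in (8) differs from $\chi(z_j^0)$ only if $z_j^0=O_P(\xi)$, which forces $j=k/2+O_P(p\xi)$. At these indices, $y_j=y+o_P(1)$ with $y=(x^2-1)/3-t$, and the $z_j^0$ have spacing $\{1+o_P(1)\}/\{p\varrho(x)\}$. Since
$$\int\{\chi(w+\xi y)-\chi(w)\}\,dw=2u\xi^2y,$$
the sum in (8) is $2up\xi^2\varrho(x)y+o_P(p\xi^2)$. By (6), $\|N_0\|_{(k)}=2p(4-x^2)\varrho(x)/3+o_P(p)$. The terms in $x^2$ cancel, leaving
$$(T_k^0-T_k)/v=4t(1-t)\varrho(x)p\xi^2+o_P(p\xi^2).$$
Thus (9) holds simultaneously for all $k$.

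**Step 4: fluctuations.** In Lemma 1 we have $\ell/v\le C/\sqrt p$. Apply the lemma on each dyadic range $K/2<k\le K$, where $K<2p$. A deviation larger than $\epsilon vg_k$ on that range has probability at most
$$C\exp\big[-c\epsilon^2\min\{p\xi^2K,\ (p\xi^2)^2(p/K)^{1/3}\}\big]+Ce^{-cn}.$$
For every fixed $\epsilon>0$, these bounds sum to $o(1)$, because $p\xi^2\to\infty$. The remainder in (5), divided by $v$, is $O_P(k\xi/\sqrt n)=o_P(g_k)$. Therefore $T_k^\pi\ge T_k^0-o_P(vg_k)$ uniformly in $k$. Together with (9), this proves $\omega\to0$. ∎

#### A.6.2 Part (ii)

It suffices to show that, with probability tending to one,
$$T_k\le(\bar\sigma-c)T_k^0\quad\text{and}\quad T_k^0\ge ckp/n\qquad\text{for all }k\le\min(m,p).\tag{10}$$
Indeed, Lemma 1 with $K=k$ and $x=\log n$, a union bound, and (5) give $T_k^\pi\ge\bar\sigma T_k^0-o_P(kp/n)$ uniformly. The norms do not change beyond $k=m$.

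Suppose first that $p/n\to\infty$. An $m\times p$ standard Gaussian matrix has Gram matrix $p\{I+o_P(1)\}$. By Ostrowski's theorem, the nonzero singular values of $xS_1-yS_2$ are within factors $1+o_P(1)$ of $m_1$ copies of $xa$ and $m_2$ copies of $yb$. Our assumption gives $\sigma_1a>\sigma_2b$ eventually. The ratio $T_k/T_k^0$ is thus at most $(\sigma_1+\sigma_2)/2+o_P(1)$. Since $q_2\ge1/2+c$, (10) follows.

Now suppose that $p/n$ has a finite limit, and let $a>b$ denote the limiting values. The limiting spectral law of $xS_1-yS_2$ is the law of $\mathsf n=x\mathsf s_1-y\mathsf s_2$. Here $\mathsf s_1$ and $\mathsf s_2$ are free Marchenko–Pastur variables with mean one and variances $a$ and $b$, under a trace $\varphi$.

**Step 1: a weighted spectral measure.** Put $w=ax^2+by^2$, and define a probability measure $\mu$ by
$$w\int f\,d\mu=\varphi\{f(\mathsf n)(ax^2\mathsf s_1+by^2\mathsf s_2)\}.$$
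For free self-adjoint $\mathsf u$ and $\mathsf v$, subordination (Biane, 1998) gives $\varphi\{\mathsf u(z-\mathsf u-\mathsf v)^{-1}\}=gR_{\mathsf u}(g)$ for large $|z|$. Here $g$ is the Cauchy transform of the sum and $R_{\mathsf u}$ is the R-transform. We have $R_{x\mathsf s_1}(g)=x/(1-axg)$ and $R_{-y\mathsf s_2}(g)=-y/(1+byg)$. The Cauchy transform $G_\mu$ therefore satisfies
$$wG_\mu=\frac{ax^2}{1/g-ax}+\frac{by^2}{1/g+by},\qquad z=\frac1g+x-y+wG_\mu.$$
Eliminating $g$ gives $G_\mu(z)=G_\nu(z-wG_\mu(z))$, where
$$\nu=\frac{ax^2}{w}\,\delta_{x-y+ax}+\frac{by^2}{w}\,\delta_{x-y-by}.$$
This is the equation of Pastur (1972). It identifies $\mu$ as the limiting spectral law of $\sqrt w$ times a GOE matrix plus a diagonal matrix with law $\nu$. The identity is an instance of one in Belinschi and Nica (2008).

**Step 2: stochastic ordering.** Suppose that
$$1\le y/x\le\min\{\sqrt{a/b},\ (2+a)/(2+b)\}.\tag{11}$$
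Then the upper atom of $\nu$ has mass at least $1/2$, and the two atom locations have a nonnegative sum. So $\nu$ stochastically dominates its reflection about zero. By Weyl's monotonicity theorem and the symmetry of the GOE, the same holds for $\mu$. It follows that $\int f'\,d\mu\ge0$ for every smooth, even, convex $f$.

Follow the path $x=1/(1+au)$, $y=1/(1-bu)$ from $u=0$ until $y/x=1+\theta$. Normalize $(\sigma_1,\sigma_2)$ to be its endpoint. Condition (11) holds throughout, so
$$\frac{d}{du}\varphi\{f(\mathsf n)\}=-w\int f'\,d\mu\le0.$$
By approximation, $\varphi\{(|\mathsf n|-h)_+\}$ is nonincreasing along the path for every $h\ge0$. The same then holds for
$$\psi_{\mathsf n}(\kappa)=\min_{h\ge0}\big[h+\varphi\{(|\mathsf n|-h)_+\}/\kappa\big],\qquad0<\kappa\le1.$$
With the limiting values of $q_s$, the path satisfies $q_1/x+q_2/y=1$. The strict inequality between arithmetic and harmonic means gives $\lim\bar\sigma>1$.

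**Step 3: return to matrices.** The function $\psi_{\mathsf n}$ extends continuously to $[0,1]$, with $\psi_{\mathsf n}(0)=\|\mathsf n\|$. Convergence of the spectral law gives $\|xS_1-yS_2\|_{(k)}/k\to\psi_{\mathsf n}(\kappa)$ in probability when $k/p\to\kappa>0$.

For $k=1$ we use Fan and Johnstone (2022, Theorem 2.9). Their result applies to $U^\top JU/p$, with $U$ standard Gaussian of proportional dimensions and $J$ bounded, diagonal and possibly indefinite. With probability tending to one, no eigenvalue lies outside a fixed neighborhood of the support of the associated Marchenko–Pastur law. By their Proposition 2.2, the right edge in our case is
$$x-y+\min_{z>ax}\Big\{z+\frac{ax^2}{z-ax}+\frac{by^2}{z+by}\Big\}.$$
This is continuous in $(a,b)$, and the left edge is analogous. Hence $\|xS_1-yS_2\|\to\|\mathsf n\|$ in probability.

Since $\|\cdot\|_{(k)}/k$ is monotone in $k$, the convergence to $\psi_{\mathsf n}(k/p)$ is uniform. Step 2 now gives $T_k\le T_k^0+o_P(k)$. Also, $T_k^0/k\ge\varphi|\mathsf s_1-\mathsf s_2|-o_P(1)$. Because $\lim\bar\sigma>1$, this proves (10). ∎

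### A.7 Theorem 3(i) with $t>1$, and Corollary 1

Suppose $p=O(n)$ and both covariances have eigenvalues in $[1/2,2]$. Fix a labeling, put $J=Q^\top DQ$, and let $\Sigma_{(i)}$ be the covariance of row $i$. Wick's formula gives
$$\mathrm E\|X^\top JX\|_F^2=\Big\|\sum_iJ_{ii}\Sigma_{(i)}\Big\|_F^2+\sum_{i,j}J_{ij}^2\big\{\operatorname{tr}\Sigma_{(i)}\operatorname{tr}\Sigma_{(j)}+\operatorname{tr}(\Sigma_{(i)}\Sigma_{(j)})\big\}.\tag{12}$$
Call this $\mathcal V$ for the observed labeling and $\mathcal V^\pi$ for the permuted one. The first term is $\|\Delta\|_F^2$ in $\mathcal V$ and $O_P(\|\Delta\|_F^2/n)$ in $\mathcal V^\pi$. The second term is $O(p^2/n)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\|X^\top JX\|_F\le C\|J\|^2\,\mathrm E\|X\|^2\le C/n.$$

Suppose $\|\Delta\|_F^2\gg p/n$, and $\mathcal V-\mathcal V^\pi\ge c\|\Delta\|_F^2$ with probability tending to one. On that event,
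$$\sqrt{\mathcal V}-\sqrt{\mathcal V^\pi}\ge\frac{c\|\Delta\|_F^2}{\|\Delta\|_F+p/\sqrt n}\gg n^{-1/2}.$$
The Frobenius test with fixed $B\geq1/\alpha$ then has power tending to one. We check the condition in two cases.

In Theorem 3(i), we have $\sum_jJ_{ij}^2=1/(n_sm_s)$ when row $i$ carries label $s$. Expanding (12) in $\theta$ gives
$$\mathcal V-\mathcal V^\pi=p\theta^2+2\theta p^2\Big(\frac{q_1}{m_2}-\frac{q_2}{m_1}\Big)+o_P(p\theta^2)=p\theta(\theta-\theta_*)+o_P(p\theta^2).$$
Also $\|\Delta\|_F^2=p\theta^2\gg p/n$. This proves the claim for $t>1$.

Next suppose $p=O(\sqrt n)$. Replacing every $\Sigma_{(i)}$ by $\Sigma_1$ makes the second term of (12) independent of the labeling. It changes that term by at most $Cp^{3/2}\|\Delta\|_F/n$, which is $o(\|\Delta\|_F^2)$ when $\|\Delta\|_F\gg\sqrt{p/n}$. So the Frobenius test attains the Frobenius rate.

Conversely, suppose $p/\sqrt n$ is unbounded. Pass to a subsequence on which it diverges, $n_1/n$ converges, and $p/n$ has a limit in $[0,\infty]$. If the limit is zero, Theorem 3(i) gives a blind spot with $\|\Delta\|_F\asymp p^{3/2}/n$. Otherwise, Theorem 3(ii) with a small fixed $\theta$ gives one with $\|\Delta\|_F\asymp\sqrt p$. In both cases $\|\Delta\|_F\gg\sqrt{p/n}$, and every norm-based test has power tending to zero by Proposition 1. ∎

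### A.8 Proof of Proposition 3

A permutation that preserves the two groups leaves every $T_k$ unchanged. Consider one that exchanges $j\ge1$ observations, and put $d=\tau_2-\tau_1$. Let $G$ be the limit of $XX^\top/p$. The nonzero singular values of $M^\pi/p$ converge to the eigenvalues of the two blocks $Q_sGQ_s^\top/m_s$. These blocks are
$$(\tau_1/m_1)I+E_1\qquad\text{and}\qquad(\tau_2/m_2)I-E_2,$$
where $E_s\succeq0$ has rank at most $j$ and trace $jd/n_s$. For the observed labeling, $E_1=E_2=0$.

For $h\ge0$, let $\Psi(h)$ be the sum of $(\sigma-h)_+$ over the limiting singular values $\sigma$. Put $h_1=\tau_1/m_1+d/n_1$. Since $n_1\le m_2$, we have $h_1>\max(\tau_1/m_1,\tau_2/m_2)$.

By Jensen's inequality, the first block increases $\Psi(h)$ by at least $j\min\{d/n_1,(h_1-h)_+\}$. The second decreases it by at most $j\min\{d/n_2,(\tau_2/m_2-h)_+\}$. So permutation strictly increases $\Psi(h)$ for every $h<h_1$.

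The limiting Ky-Fan($k$) norm is $\min_{h\ge0}\{kh+\Psi(h)\}$. If the permuted minimum is attained below $h_1$, it exceeds the observed minimum by the preceding inequality. Otherwise it is at least $kh_1$, which again exceeds the observed norm. There are finitely many permutations, and only $k\le m$ matters. Hence $\omega\to0$. ∎
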